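# A Square-Root Law for Self-Regulating Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a population of random walks (RWs) that carries a computation over a graph and must keep its own size near a target $N$ through local forks and terminations. We ask how many failures it can absorb when an adversary who sees the whole system chooses which RWs to delete, insert or overwrite. We give an algorithm, SignFork, that uses three bits per RW and needs no identifiers, no visit statistics and no warm-up. On every connected graph with $n$ nodes, it holds the population within $(1\pm\alpha)N$ for $e^{\Omega(\sqrt N)}$ steps, against $\Omega(\sqrt N)$ adversarial failures per epoch of $O(t_{\rm mix}(1+n/N)\log^2N)$ steps. A variant solves the population stability problem of Goldwasser, Ostrovsky, Scafuro and Sealfon against $\Omega(\sqrt N/\log^4N)$ alterations per round, where the earlier bound was $N^{1/4-\epsilon}$. We prove that the exponent $1/2$ is optimal in their model for all algorithms with $N^{o(1)}$ states. If failures may come in bursts, it is optimal for all algorithms with $N^{o(1)}$ different messages, even with unlimited memory.

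## I. Introduction

A random walk is an inexpensive way to run a computation on a network without a coordinator. In decentralized learning, for example, a token carries a model from node to node, and each visited node trains it on local data [2], [3]. The model is lost together with the token, so one runs several RWs and replaces those that fail. This requires the population of RWs to regulate its own size, although no node can observe that size.

Egger, Bitar, Ayache, Wachter-Zeh and El Rouayheb [1] posed this problem for graphs, asking for algorithms that assume nothing about the statistics of the failures. Their algorithms DecAFork and DecAFork+ estimate the population from the return times of uniquely labeled RWs, learned during a failure-free warm-up. Their analysis takes return and hitting times to be exponential. It bounds the reaction to a burst, the subsequent overshoot and the growth without failures. Later work treats nodes that swallow RWs [4]–[6]. It proves that the population stays bounded and, if nodes may create RWs from cached copies, that it revives after extinction. These results do not confine the population to a narrow corridor while an adaptive adversary keeps acting.

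Such a guarantee is known in a well-mixed setting. In the *population stability problem* of Goldwasser, Ostrovsky, Scafuro and Sealfon [7], agents meet in random pairs and may replicate or self-destruct. Their protocol has three-bit messages and polylogarithmically many states. It withstands $N^{1/4-\epsilon}$ adversarial alterations per round for any polynomial number of rounds. We know of no improvement and no matching converse. The related work on dynamic size counting [8], [9] concerns the convergence of a size estimate after the population has been changed.

Both lines of work lead to one question: *what rate of worst-case failures can a self-regulating population withstand?* We study it under the rules of [1].

**Rule 1:** There is no coordinator, and information travels only along edges.

**Rule 2:** RWs exchange information only through a node that they visit.

**Rule 3:** A node may duplicate or discard an RW that it currently holds.

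A natural attempt is to fork when visits or encounters are rare. Their frequency, however, measures the number of RWs *per node* [10]. It must be calibrated to the graph, and the calibration is lost when the graph changes. We use a quantity that does not involve the graph: the average of $Z$ fair signs has size about $1/\sqrt Z$.

*Contributions:* We propose SignFork, which amplifies this average until individual RWs can act on it. Theorem 1 proves stability, recovery and bounded overshoot on every connected graph under continuing adaptive failures. Theorem 2 raises the exponent of [7] from $1/4$ to $1/2$ in their model, with the same message length, and extends the lifetime from polynomial to stretched exponential. Theorems 3 and 4 are converses. Together they determine the tolerable failure rate of a well-mixed population up to polylogarithmic factors.

Encoding the population size in the variance of random colors is an idea of [7], and so is the clock check in Theorem 2. There, $\sqrt N$ leaders toss coins, and the resulting fluctuation $N^{1/4}$ limits the tolerance. We let all $N$ RWs toss coins and read the fluctuation through a conserved quantity. The amplifier adapts cancellation and doubling [11] and integer load balancing [12] from population protocols. Theorem 4 uses Marton's coupling [13] as an online attack, in the spirit of [14], [15].

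## II. System Model

*Graph:* RWs move independently on a graph, which may change over time according to a sequence fixed in advance. Time is divided into *rounds* of $\tau$ steps.

**Assumption 1.** For every round there is a distribution $\pi$ on at most $n$ nodes such that an RW, wherever it starts the round, ends it at node $i$ with probability at least $\pi(i)/2$.

On a fixed connected graph, the lazy simple RW satisfies this for every $\tau\ge4t_{\rm mix}$. This follows from the bound $s(2t)\le1-(1-\bar d(t))^2$ on the separation distance of reversible chains and from $\bar d(2t_{\rm mix})\le1/4$ [16]. The nodes know the time step, the target $N$ (called $Z_0$ in [1]) and the upper bounds $\tau$ and $n$. They keep no record of past visits.

*Random Walks:* Each RW carries a control state in addition to its payload. We write $Z$ for the current number of RWs.

*Failures of Random Walks:* The adversary sees the entire past, including all coins, but not future randomness. It causes two kinds of failures.

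- An **edit**, allowed at any time, deletes a chosen RW, overwrites its state, or inserts an RW with any state at any node. The affected RW is afterwards handled like every other.
- In a **random loss**, allowed between rounds, the adversary names a number, and a uniformly random set of that many RWs is deleted.

The bursts and the Byzantine node of [1] are sources of edits. Independent failures with probability $p_f$ per step amount to random losses, since we may reveal at the start of a round which RWs will fail in it.

*Encounters:* We also use a model without a graph. A round of the **encounter model** has three stages.

1. A random matching of the RWs is drawn.
2. Each RW sends its partner a message determined by its state. An unmatched RW receives $\varnothing$. Each RW is then replaced by zero, one or two RWs, depending on its state, the received symbol, the round number and private coins.
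3. Failures occur.

For fixed $\Lambda\ge2$, the model has *rate* $\gamma\in(0,1]$ if, whenever $N/(4\Lambda)\le Z\le4\Lambda N$,

$$\Pr(\text{two given RWs are matched}\mid\text{past})\ge\gamma/N.\tag{1}$$

The model is *well mixed* if the matching is uniform given its size and the past. The model of [7] is well mixed, matches at least a constant fraction $\beta$ of the agents, and gives them no access to the round number.

Following [1], we have three objectives.

- **Stability:** $Z$ stays within $(1\pm\alpha)N$.
- **Resilience:** The population does not die out.
- **Reaction:** After a large burst, $Z$ returns to the corridor quickly and does not pass through it.

Throughout, $x^+=\max\{x,0\}$, and $\operatorname{clip}(x)$ is the point of $[-1,1]$ closest to $x$. Implicit constants may depend on the fixed parameters $\alpha,\beta,\Lambda$.

## III. Main Results: SignFork and the Square-Root Law

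### A. SignFork: Counting by Amplifying Coin Tosses

Each RW carries a *charge* $v\in\{-2,-1,0,1,2\}$. The algorithm has a gain $\eta$ and a level length $\ell$. With $G$ a standard Gaussian, let

$$L=\lfloor\tfrac12\log_2N\rfloor,\qquad P=L\ell+1,\qquad \psi(s)=\mathbb E\min\{1,s|G|\},\qquad\theta=\psi(2^L/\sqrt N).$$

An *epoch* consists of $L$ *levels* of $\ell$ rounds each, followed by one *decision round*.

> **SignFork:** executed by each node on the RWs that it holds.
>
> 1. *At the start of an epoch,* give every RW an independent charge, uniform on $\{-2,2\}$.
> 2. *At the end of each round of a level,* pair the RWs by a uniformly random maximal matching. Replace the charges $v\ge v'$ of each pair by $\lceil(v+v')/2\rceil$ and $\lfloor(v+v')/2\rfloor$.
> 3. *After the last averaging of a level,* replace every charge $v$ by $2\operatorname{sgn}(v)$.
> 4. *At the end of the decision round,* fork each RW with $v\ne0$ with probability $\eta(1-\theta)$, and terminate each RW with $v=0$ with probability $\eta\theta$. The next epoch starts immediately.

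Averaging conserves the total charge, no matter which RWs meet. While the mean charge is small, a level removes almost all charges $\pm2$, so Step 3 doubles the mean. If the epoch starts with $M$ RWs, the final fraction of charged RWs is therefore distributed roughly as $\min\{1,2^L|G|/\sqrt M\}$. Its average exceeds $\theta$ exactly when $M<N$. The graph affects how long a level must last, but not the size at which forks and terminations balance.

### B. Stability, Resilience and Reaction on Every Graph

We say that the failures *respect the budget $c$* if every $\lceil1/\eta\rceil P$ consecutive rounds contain at most $c\sqrt N/\eta$ edits and at most $cN$ randomly lost RWs.

**Theorem 1.** *Fix $\Lambda\ge2$ and $0<\alpha\le1/\Lambda$. There are $c,C>0$, depending only on $\alpha$ and $\Lambda$, with the following property. Let $N\ge C$ and $N^{-1/2}\le\eta\le c$. Run SignFork either under Assumption 1 with $\ell\ge C(1+n/N)\log N$, or in an encounter model of rate $\gamma$ with $\ell\ge C\gamma^{-1}\log N$. Let epoch $0$ start with $M_0\in[N/\Lambda,\Lambda N]$ RWs in arbitrary positions.*

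*For every $T$, with probability at least $1-Te^{-c/\eta}$, the bounds*

$$-\alpha N-(N-M_0-c\eta Nk)^+\ \le\ Z-N\ \le\ \alpha N+(M_0-N-c\eta Nk)^+\tag{2}$$

*hold throughout all epochs $k<T$, for as long as the failures respect the budget $c$.*

With the smallest admissible $\ell$, an epoch lasts $O(\tau(1+n/N)\log^2N)$ steps. Every gain tolerates $\Omega(\sqrt N)$ edits per epoch. The gain trades lifetime against reaction time.

| Gain $\eta$ | Lifetime in epochs | Reaction in epochs | Random losses per epoch |
|---|---|---|---|
| $N^{-1/2}$ | $e^{\Omega(\sqrt N)}$ | $O(\sqrt N)$ | $\Omega(\sqrt N)$ |
| $1/\log^2N$ | $N^{\Omega(\log N)}$ | $O(\log^2N)$ | $\Omega(N/\log^2N)$ |

In the first row, the adversary may save its budget and make $cN$ edits at once. After a burst that exceeds the budget, the theorem applies again from the next epoch, provided that this epoch starts with a population in $[N/\Lambda,\Lambda N]$. By (2), the recovery overshoots the target by at most $\alpha N$.

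### C. Population Stability without a Common Clock

**Theorem 2.** *Fix $\alpha,\beta\in(0,1]$, and consider the model of [7], started with $N$ agents. For some $c>0$ and all large $N$, there is a protocol with three-bit messages and $O(\log^2N)$ states that tolerates $c\sqrt N/\log^4N$ edits per round. With probability at least $1-e^{-c\sqrt N/\log^2N}$, it keeps the population within $(1\pm\alpha)N$ for $e^{c\sqrt N/\log^2N}$ rounds.*

### D. The Exponent Is Optimal

Call a well-mixed model *$\beta$-uniform* if the number of matched RWs is always within $\sqrt N$ of $\beta Z$. This includes the model of [7] with a fixed matched fraction. With $\beta=1$, it also includes the pairing of Step 2 on a complete graph with self-loops and at most $\sqrt N$ nodes. The next two theorems hold in every $\beta$-uniform model, for fixed $\beta\in(0,1]$ and $\Lambda\ge2$ and for large $N$. The algorithm starts with $N$ RWs in a common state and may use the round number.

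**Theorem 3.** *For every algorithm with $S$ states, some adversary with $O(\sqrt{N(S+\log N)})$ edits per round drives $Z$ out of $[N/\Lambda,\Lambda N]$ within $O(\sqrt N)$ rounds, with probability at least $1-1/N$.*

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds. Consider any algorithm with $Q$ possible messages and countably many states, and suppose that*

$$w=\left\lfloor\frac{c\sqrt N}{Q+\sqrt{Q\log N}}\right\rfloor\ge1.$$

*Then some adversary with at most $\varepsilon N$ edits in any $w$ consecutive rounds drives $Z$ out of $[N/\Lambda,\Lambda N]$ within $\lceil2\Lambda/\varepsilon\rceil w$ rounds, with probability at least $9/10$.*

By Theorems 2 and 3, the largest tolerable number of edits per round with polylogarithmically many states is $\sqrt N$, up to polylogarithmic factors. Theorems 1 and 4 give the same law for bursts, with no restriction on memory. SignFork absorbs $\Omega(N)$ edits in every window of $O(\sqrt N\log^2N)$ rounds. No algorithm with constant-size messages does so in every window of $o(\sqrt{N/\log N})$ rounds.

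## IV. Analyzing SignFork: Reaction and Overshoot

We first reduce graphs to the encounter model (Lemma 1). We then determine the effect of one level (Lemma 2) and one epoch (Lemma 3), and finally combine the epochs. The proofs of Lemma 2 and Theorem 2 are in the appendix.

### A. On the Encounters of RWs on a Graph

**Lemma 1.** *Under Assumption 1, an execution of SignFork, observed between rounds, is an execution in an encounter model of rate $\gamma=N/(16\Lambda N+8n)$. Each edit made during a round becomes at most $24$ edits in the failure stage of that round.*

*Proof.* First suppose that the round has no edits. A uniform maximal matching of $b$ RWs contains a given pair with probability at least $1/b$. Fix two RWs, and let $\mu_i$ be the expected number of other RWs that end the round at node $i$. By independence, Jensen's inequality and the Cauchy–Schwarz inequality, the two are matched with probability at least

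$$\sum_{i:\,\pi(i)>0}\frac{\pi(i)^2}{4(\mu_i+2)}\ge\frac1{4(Z+2n)}.$$

This gives (1).

If there are edits, we compare the round with an *ideal* round. In it, the RWs present at the start follow the same trajectories, continued beyond any deletion, and are not edited. Each edit accounts for at most two additions or removals of an RW at the final nodes.

Uniform maximal matchings of sets $A$ and $A\cup\{x\}$ can be coupled as follows. If $|A|$ is odd, pair $x$ with the unmatched element. If $|A|$ is even, choose $y$ uniformly from $A\cup\{x\}$ and, if $y\ne x$, let $x$ take the place of $y$. At most three RWs are affected.

Chain these couplings, given the trajectories and the edits. The ideal matching then has the same law as in a round without edits. All but six RWs per edit have the same state and the same partner state in both rounds, and we give them the same coins. The outcome of each remaining RW is corrected by at most two deletions and two insertions. ∎

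### B. On the Average of the Estimator

The estimator in SignFork is the fraction of charged RWs at the end of an epoch. We work in the encounter model. Dividing $\gamma$ by $4\Lambda$ and enlarging $C$, we may assume that

$$\gamma\le1/(4\Lambda),\qquad\ell\ge144\Lambda\gamma^{-1}\log N.\tag{3}$$

Let $0<\delta\le1/(16\Lambda)$ and $N\ge1/\delta$. An epoch is *quiet* if it has at most $\delta\sqrt N$ edits and at most $\delta N$ randomly lost RWs. In this subsection, the epoch starts with $M\in[N/(2\Lambda),2\Lambda N]$ RWs and is quiet with probability one. Then $Z\in[N/(4\Lambda),4\Lambda N]$ until the decision, so (1) applies. Implicit constants do not depend on $\delta$.

**Lemma 2.** *Condition on the history up to the start of a level, and let $m$ be the mean charge at that time. At the end of the level, let $x$ be the mean of $\operatorname{sgn}(v)$ and $y$ the fraction of RWs with $v\neq0$. Then*

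$$\mathbb E|x-\operatorname{clip}(m)|+\mathbb E\big|y-|x|\big|=O(1/\sqrt{\log N}).\tag{4}$$

*If $|m|\le1/2$, then also*

$$\mathbb E|x-\operatorname{clip}(m)|=O(\sqrt{\delta/N}).\tag{5}$$

An error in an early level is multiplied by up to $\sqrt N$, so these levels need (5). The weaker bound (4) suffices for the last few.

**Lemma 3.** *Let $X$ be the number of forks minus the number of terminations in the epoch, and let*

$$g(M)=\frac MN\Big(\psi(2^L/\sqrt M)-\theta\Big).$$

*For every $\varepsilon>0$ there is $\delta>0$ such that $|\mathbb EX/(\eta N)-g(M)|\le\varepsilon$ for all large $N$. Both $\delta$ and the lower bound on $N$ depend only on $\varepsilon$ and $\Lambda$.*

*Proof.* Let $x_0$ be the mean of the $M$ initial signs, and let $x_j,y_j$ be the quantities of Lemma 2 for level $j$. Level $j$ starts with mean charge $2x_{j-1}$. Put $d_j=|x_j-\operatorname{clip}(2x_{j-1})|$. The map $x\mapsto\operatorname{clip}(2x)$ is $2$-Lipschitz, and its $L$-th iterate is $\operatorname{clip}(2^Lx)$. Hence

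$$|x_L-\operatorname{clip}(2^Lx_0)|\le\sum_{j=1}^L2^{L-j}d_j.\tag{6}$$

Fix an integer $J$ with $3\le J\le L$, and define

$$D=\sum_{j\le L-J}2^{L-j}d_j\,\mathbf 1\{|x_{j-1}|\le\tfrac14\}+\sum_{j>L-J}2^{L-j}d_j.$$

Since $2^L\le\sqrt N$, Lemma 2 gives $\mathbb ED=O(\sqrt\delta+2^J/\sqrt{\log N})$.

Suppose that $D\le1$ and $2^L|x_0|\le2^{J-3}$. Using $|x_j|\le2|x_{j-1}|+d_j$, induction on $j\le L-J$ gives

$$|x_j|\le2^{j-L}(2^L|x_0|+D)\le2^{-J}(2^{J-3}+1)\le\tfrac14.$$

So all indicators in $D$ equal one, and $D$ is the right side of (6). The first supposition fails with probability at most $\mathbb ED$. The second fails with probability $O(4^{-J})$ by Chebyshev's inequality. The left side of (6) is always at most $2$. Together with (4) for level $L$, this yields

$$\mathbb E\big|y_L-\min\{1,2^L|x_0|\}\big|=O\big(\sqrt\delta+2^J/\sqrt{\log N}+4^{-J}\big).$$

The central limit theorem gives $\mathbb E\min\{1,2^L|x_0|\}=\psi(2^L/\sqrt M)+o(1)$. This is uniform in $M$, because $2^L/\sqrt M\le\sqrt{2\Lambda}$.

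At the decision there are $Z=M+O(\delta N)$ RWs, and a fraction $Y=y_L+O(\delta)$ of them is charged. Given this configuration, $X$ has mean

$$\eta Z\big(Y(1-\theta)-(1-Y)\theta\big)=\eta Z(Y-\theta).$$

It remains to choose $J$ large, $\delta$ small and then $N$ large. ∎

### C. Bounding the Reaction Time and the Overshoot

*Proof of Theorem 1.* It suffices to treat the encounter model. Indeed, Lemma 1 gives $\gamma^{-1}=O(1+n/N)$, and edits move the population on the graph by at most $cN$ within a round. The graph case thus follows from the encounter case with $\alpha/2$, after decreasing $c$.

*Drift in one epoch.* The function $\psi$ is continuous and strictly increasing, and $2^L/\sqrt N\in[1/2,1]$. By compactness, there is $\kappa=\kappa(\alpha,\Lambda)\in(0,1]$ with

$$g\ge4\kappa\ \text{ on }\Big[\frac N{2\Lambda},\big(1-\frac\alpha4\big)N\Big],\qquad g\le-4\kappa\ \text{ on }\Big[\big(1+\frac\alpha4\big)N,\,2\Lambda N\Big].\tag{7}$$

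Take $\delta$ from Lemma 3 with $\varepsilon=\kappa/2$, and let $M_k$ be the population at the start of epoch $k$.

If $M_k\in[N/(2\Lambda),2\Lambda N]$, we define a *quiet version* of epoch $k$. It follows the actual epoch until the adversary announces a failure that would violate quietness. From then on it uses auxiliary randomness, has no failures, and draws uniform maximal matchings. These satisfy (1) because of (3). Let $\tilde X_k$ be its number of forks minus terminations, and let $\xi_k$ be $\tilde X_k/(\eta N)$ truncated to $[-8\Lambda,8\Lambda]$. For other values of $M_k$, put $\xi_k=0$.

By the Chernoff bound, a decision round with at most $4\Lambda N$ RWs has more than $8\Lambda\eta N$ forks and terminations with probability at most $e^{-\eta N}$. Moreover, $\eta N\ge\sqrt N\ge1/\eta$. The truncation therefore changes the mean by at most $4\Lambda\sqrt Ne^{-\sqrt N}$. Let $\mathcal F_k$ be the history before epoch $k$, including the earlier quiet versions. For $M_k$ in the above range and large $N$, we obtain

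$$\big|\mathbb E[\xi_k\mid\mathcal F_k]-g(M_k)\big|\le\kappa.\tag{8}$$

This remains true if the algorithm rounds $\theta$ by at most $\kappa/(16\Lambda)$.

*Blocks of epochs.* Group the epochs into blocks of $B=\lfloor\alpha/(64\Lambda\eta)\rfloor$. For small $c$ we have $B\ge\alpha/(128\Lambda\eta)$. Consider the following two events.

- Among the first $T$ decision rounds, each one with at most $4\Lambda N$ RWs has at most $8\Lambda\eta N$ forks and terminations.
- In each of the first $T$ blocks, $\big|\sum_k(\xi_k-\mathbb E[\xi_k\mid\mathcal F_k])\big|\le\kappa B$.

By the Chernoff bound above and Azuma's inequality, both hold with probability at least $1-3Te^{-\Omega(1/\eta)}\ge1-Te^{-c/\eta}$, for small $c$. Assume that they hold and that the budget has been respected so far.

Consider a block that starts with a population in $[N/\Lambda,\Lambda N]$. It has at most $c\sqrt N/\eta\le cN$ edits and at most $cN$ losses. By induction over its epochs, the population stays within

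$$8\Lambda\eta NB+2cN\le\alpha N/4\tag{9}$$

of its starting value. In particular, it stays in $[N/(2\Lambda),2\Lambda N]$.

At most $2c/(\delta\eta)$ epochs of the block are not quiet. In a quiet epoch, the actual number of forks minus terminations equals $\eta N\xi_k$. In any other epoch, it differs from $\eta N\xi_k$ by at most $16\Lambda\eta N$. The change of the population over the whole block thus differs from $\eta N\sum_k\xi_k$ by at most

$$(32\Lambda/\delta+2)\,cN\le\kappa\eta NB,$$

provided that $c$ is small enough.

If the block starts at or above $(1+\alpha/2)N$, then (7)–(9) give $\sum_k\xi_k\le-3\kappa B+\kappa B$. So the population falls by at least $\kappa\eta NB$. If the block starts below $(1+\alpha/2)N$, it ends below $(1+3\alpha/4)N$ by (9). The symmetric statements hold around $(1-\alpha/2)N$.

By induction, every block starts in $[N/\Lambda,\Lambda N]$, and after $b$ blocks

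$$M_{bB}-N\le\max\{3\alpha N/4,\ M_0-N-\kappa\eta NbB\}.$$

Combining this with (9) and $\kappa\eta NB\le\alpha N/4$ gives the upper bound in (2) for $c\le\kappa$. The lower bound follows in the same way. ∎

## V. Bounding the Resilience of Every Algorithm

In a well-mixed model, the expected effect of a round depends essentially on the proportions of the states. The size of the population shows only in the fluctuations, and the adversary can overwrite these. We use the following estimate.

**Lemma 4.** *Let $F\in\mathbb R^d$ be a function of a uniform permutation of $Z$ items and of $Z$ further independent variables. Suppose that a transposition, or a change of one variable, moves $F$ by $O(1)$ in $\ell_1$. Then $\mathbb E\|F-\mathbb EF\|_1=O(\sqrt{dZ})$, and $\|F-\mathbb EF\|_1$ exceeds its mean by $t$ with probability at most $e^{-\Omega(t^2/Z)}$.*

*Proof.* Reveal the entries of the permutation and then the variables, one at a time. The completions of two choices for the next entry correspond to each other by a transposition. So the Doob martingale of $F$ has $2Z$ increments of $\ell_1$-norm $O(1)$. Their orthogonality gives $\mathbb E\|F-\mathbb EF\|_2^2=O(Z)$, and the Cauchy–Schwarz inequality gives the first claim. The second is Azuma's inequality for the Doob martingale of $\|F-\mathbb EF\|_1$. ∎

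A uniform matching with $b$ pairs is obtained by pairing the first $2b$ entries of a uniform permutation consecutively. A transposition changes the partners of at most four RWs. Hence Lemma 4 applies to the counts produced by one round, given the size of the matching.

*Proof of Theorem 3.* We may assume $S\le N$, since otherwise the adversary can delete all RWs after the first round. Describe a population by its vector $z$ of state counts, and write $|z|=\|z\|_1$. Let $a_r(s,s')$ be the expected count vector that replaces an RW of state $s$ in round $r$, when its partner has state $s'$. Use $s'=\varnothing$ for no partner. For real $z\ge0$, define $\Phi_r(0)=0$ and otherwise

$$\Phi_r(z)=\sum_sz_s\Big((1-\beta)\,a_r(s,\varnothing)+\beta\sum_{s'}\frac{z_{s'}}{|z|}\,a_r(s,s')\Big).$$

This map is homogeneous of degree one. Since $|a_r|\le2$, it is $6$-Lipschitz in $\ell_1$. For integer $z$, the expected outcome of round $r$, given the size of the matching, is within $O(\sqrt N)$ of $\Phi_r(z)$.

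Starting from the initial counts, define two deterministic trajectories

$$z_r^\pm=(1\pm N^{-1/2})\,\Phi_r(z_{r-1}^\pm).$$

By homogeneity, $z_r^+$ is $z_r^-$ multiplied by a factor of at least $e^{2r/\sqrt N}$. So within $O(\sqrt N)$ rounds, one of the two has its total outside $[N/(2\Lambda),2\Lambda N]$. Call it $z_r$, and stop it at its first exit. Round each $z_r$ to a nonnegative integer vector $\hat z_r$, changing each entry and also the total by at most one.

After round $r$, the adversary edits the population to $\hat z_r$. By Lemma 4, with probability at least $1-N^{-2}$ the outcome of that round is within $O(\sqrt{N(S+\log N)})$ of $\Phi_r(\hat z_{r-1})$. In addition,

$$\|\Phi_r(\hat z_{r-1})-\hat z_r\|_1\le6S+O(\sqrt N)+S.$$

As $S\le\sqrt{NS}$, the correction fits in the budget. The adversary gives up if some correction does not fit, which has probability at most $1/N$. Otherwise the final population lies outside $[N/\Lambda,\Lambda N]$. ∎

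With unlimited memory, the state counts can no longer be controlled. The adversary of Theorem 4 controls only the message counts. It divides the population into a constant number of groups and makes all of them reproduce the same sequence of message counts. It can then remove one group after another without changing the distribution of what the others hear. The proof is in the appendix.

## VI. Conclusion

We showed that RWs with three bits of control state can regulate their number on every connected graph under continuing adaptive failures. The target size requires no calibration to the graph. For well-mixed populations with short messages, the tolerable number of worst-case failures per round is $\sqrt N$ up to polylogarithmic factors.

The guarantees are asymptotic in $N$, and we did not optimize the constants. The converses concern well-mixed pairwise encounters. They do not cover sparse populations with $n\gg N$, or nodes that keep calibrated visit statistics on a fixed graph. It remains open whether messages of $O(\log N)$ bits can pass the square-root threshold, and whether Theorem 4 holds with a strict budget in every round.

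## Appendix

We prove Lemma 2, Theorem 2 and Theorem 4.

### Proof of Lemma 2

*The mean.* Let $m_t$ be the mean charge at time $t$ within the level, before Step 3 of SignFork, and let $\Delta=\max_t|m_t-m|$. Averaging leaves the mean unchanged. An edit moves it by $O(1/N)$. A random loss of $b$ out of $Z$ RWs changes it by a conditionally centered amount, with variance at most

$$\frac{4b}{(Z-b)(Z-1)}=O(b/N^2).$$

Since the epoch is quiet, Doob's maximal inequality gives

$$\mathbb E\Delta^2=O(\delta/N).\tag{10}$$

*The potentials.* For $a\in\{-1,0,1\}$, define the following quantities, where the sums run over all RWs:

$$U_a=\sum(v-a)^+,\qquad V_a=\sum(a-v)^+,\qquad W_a=\min\{U_a,V_a\}.$$

Then $U_a-V_a=Z(m_t-a)$. A random loss cannot increase $W_a$, and an edit increases it by at most $3$.

After averaging, the two charges of a pair lie weakly on the same side of $a$. So averaging increases neither $U_a$ nor $V_a$. If $v>a>v'$, it decreases both by at least one. There are at least $U_a/3$ charges above $a$ and at least $V_a/3$ below. By (1), the averaging stage of a round decreases $W_a$ in conditional expectation by at least

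$$\frac{\gamma\,U_aV_a}{9N}.\tag{11}$$

Let a star denote values after the last averaging of the level. For integer charges,

$$\operatorname{sgn}(v)=v-(v-1)^+ +(-1-v)^+.$$

We also have $U_1^*=Z^*(m^*-1)^++W_1^*$ and $V_{-1}^*=Z^*(-1-m^*)^++W_{-1}^*$. Finally, $Z^*(y-|x|)$ is twice the number of RWs with the minority sign. Therefore

$$|x-\operatorname{clip}(m)|\le\Delta+\frac{W_1^*+W_{-1}^*}{Z^*},\qquad0\le y-|x|\le\frac{2W_0^*}{Z^*}.\tag{12}$$

*Proof of (4).* Let $u_r$ be the expectation of $W_a$ just before the $r$-th averaging of the level. The initial value of $W_a$ and all its increases sum to $O(N)$. By (11), the bound $U_aV_a\ge W_a^2$ and Jensen's inequality,

$$\sum_{r=1}^{\ell}\frac{\gamma u_r^2}{9N}=O(N).$$

So some $r$ has $u_r=O(N/\sqrt{\gamma\ell})$. Consequently,

$$\mathbb EW_a^*\le u_r+3\delta\sqrt N=O(N/\sqrt{\log N}).$$

Now (4) follows from (10) and (12).

*Proof of (5).* Let $|m|\le1/2$ and $a=\pm1$. As long as $|m_t-m|\le1/4$, we have $\max\{U_a,V_a\}\ge Z/4\ge N/(16\Lambda)$. By (11), each averaging stage then multiplies the conditional expectation of $W_a$ by at most $1-\gamma/(144\Lambda)$. Apply this to the process that equals $W_a$ until $|m_t-m|$ first exceeds $1/4$ and is zero afterwards. Using (3), we get

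$$\mathbb E\big[W_a^*\mathbf 1\{\Delta\le\tfrac14\}\big]\le O(N)\,e^{-\gamma\ell/(144\Lambda)}+3\delta\sqrt N=O(1+\delta\sqrt N).$$

By (10), the event $\Delta>1/4$ adds at most $O(N)\cdot16\,\mathbb E\Delta^2=O(1)$ to $\mathbb EW_a^*$. Inserting this and (10) into (12), and using $N\ge1/\delta$, gives (5). ∎

### Proof of Theorem 2

*The protocol.* We use Theorem 1 with $\Lambda=2$, accuracy $\alpha/2$, rate $\gamma=\beta/9$ and the smallest admissible $\ell$. Then $P=\Theta(\log^2N)$. Let $\eta$ be the power of two in $[N^{-1/2},2N^{-1/2})$.

Each agent stores its charge and its own round counter modulo $P$, and runs SignFork according to this counter. It sends its charge, except in its decision round, when it sends a symbol $\bot$. There are two additional rules.

- An agent that receives $\bot$ during a level behaves as if it were unmatched.
- An agent that receives a charge in its decision round terminates without forking.

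This protocol has six messages and $5P$ states. By the remark after (8), a constant number of binary digits of $\theta$ suffices. The decision can then be made with fair coins and an $O(\log N)$-valued counter that is used only in the decision round. If a fork must produce an identical copy, the two agents draw their fresh charges just before their next message.

*Punctual and stray agents.* Call an agent *punctual* if its counter equals the true round number modulo $P$, and *stray* otherwise. Initially there are no strays. Allow $K=c'\sqrt N/P^2$ edits per round, for a small constant $c'$, and put

$$H=32KP/\beta=\Theta(\sqrt N/\log^2N).$$

Divide time into periods of $P$ rounds. We will show that, with high probability, every period starts with at most $H$ strays. For the analysis, if this ever fails, we delete all strays and stop the adversary.

Regard an overwritten agent as deleted and newly inserted. Each line of descent then has at most one decision round per period. So there are never more than $2(H+KP)\le3H$ strays. With at most $8N$ punctual agents, two given punctual agents are therefore matched with probability at least $\beta/(9N)$.

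If a punctual agent meets a stray, treat it as unmatched and correct its outcome by at most four edits. The punctual agents then run SignFork in an encounter model of rate $\gamma$, with at most $K+12H$ edits per round. This is $O(c'\sqrt N)$ edits per epoch, which respects the budget for small $c'$. By Theorem 1, their number stays within $(1\pm\alpha/2)N$ for $T$ periods, except with probability $Te^{-\Omega(\sqrt N)}$. The strays add at most $3H\le\alpha N/2$.

*Bounding the strays.* Suppose that a period starts with $Y\le H$ strays, which we call *old*. Each of them reaches its decision round during the period, unless the adversary removes it first. In that round the punctual agents send charges, so the old stray terminates if its partner is punctual.

In every round, condition on the size of the matching. Reveal the partners of the old strays that are deciding, one at a time, and skip any that has already appeared as a partner. Call each such step a *trial*, and call it successful if the partner is punctual. Count the removal of an undecided old stray by the adversary as a successful trial too. A trial uses up at most two old strays, so the period has at least $Y/2$ trials.

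While there are at least $N/2$ punctual agents, each trial succeeds with conditional probability at least $\beta-O(H/N)\ge\beta/2$. If there are ever fewer, which is an event already accounted for, we declare the remaining trials successful. By Azuma's inequality, except with probability $e^{-\Omega(H)}$, there are at least $\beta Y/4-\beta H/32$ successes, and at most $\eta Y+\beta H/32$ old strays fork. Since $\eta\le\beta/8$ for large $N$, the next period starts with at most

$$\Big(1-\frac\beta8\Big)H+\frac{\beta H}{16}+2KP=H$$

strays. The total failure probability over $T$ periods is thus $Te^{-\Omega(H)}$, which proves the theorem. ∎

### Proof of Theorem 4

*Step 1: Making the received symbols independent.* In an *independent round*, each RW independently receives $\varnothing$ with probability $1-\beta$, and otherwise a sample from the empirical distribution of the messages sent. Suppose that $Z\le\Lambda N$. We claim that, after seeing the matching, the adversary can generate *substitute* symbols that have this law and differ from the actual ones in $O(Q\sqrt N)$ places in expectation.

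Condition on the size of the matching. Let $A$ be the $Q\times(Q+1)$ table that counts RWs by the symbols that they send and receive. Let $A'$ be the table of an independent round, sampled separately. The means of the two tables differ by $O(\sqrt N)$ in $\ell_1$. By Lemma 4, $\mathbb E\|A-A'\|_1=O(Q\sqrt N)$.

In each cell where $A$ exceeds $A'$, choose the surplus RWs uniformly at random. Within each row, assign the missing received symbols to these RWs uniformly at random. This changes $\|A-A'\|_1/2$ symbols and produces the table $A'$. The resulting law is invariant under permutations of RWs that send the same message. Such a law is determined by the law of its table, so it is the law of an independent round. The construction does not use the private coins of the round.

*Step 2: A likely record.* Let

$$R=\lceil2\Lambda/\varepsilon\rceil,\qquad T=Rw,\qquad I=\big[N/(\Lambda R),\ \Lambda N/R\big].$$

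Run the algorithm from $\lfloor N/R\rfloor$ RWs, with independent rounds and no failures. Let $h_r$ be the vector that counts the RWs after round $r$ by their next message. Stop at the first round $t$ with $|h_t|\notin I$, or at $t=T$ if there is no earlier one. Call $h=(h_0,\dots,h_t)$ the *record*.

All entries are at most $2\Lambda N/R\le N$, so there are at most $T(N+1)^{QT}$ records. Fix a most likely record $h$. Its probability $p$ satisfies

$$\log(1/p)=O(QT\log N).\tag{13}$$

*Step 3: Forcing the record.* The *input* of an RW in a round consists of its received symbol and its private coins. Order the RWs of each round by descent. For each round $r\le t$, take $|h_{r-1}|$ independent inputs whose symbols have the law of an independent round with message counts $h_{r-1}$. This defines a product measure $\mu$ with at most $NT$ coordinates.

Let $E$ be the set of input sequences that produce the record $h$. As long as the process of Step 2 follows $h$, its inputs have exactly these laws. Hence $\mu(E)=p$.

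We convert a sample of $\mu$ into a sample of $\nu=\mu(\cdot\mid E)$, one coordinate at a time [13]. Given the converted prefix, we couple the next coordinate maximally with its conditional law under $\nu$. This needs no knowledge of later coordinates, and the converted sequence always lies in $E$.

Let $\mathrm{KL}_i$ be the relative entropy of the $i$-th conditional law with respect to the $i$-th marginal of $\mu$. By the chain rule, $\sum_i\mathbb E\,\mathrm{KL}_i=\log(1/p)$. By Pinsker's inequality, the Cauchy–Schwarz inequality and (13), the expected number of changed inputs is at most

$$\sum_i\mathbb E\sqrt{\mathrm{KL}_i/2}\ \le\ \sqrt{NT\log(1/p)/2}\ =\ O\big(T\sqrt{NQ\log N}\big).\tag{14}$$

*Step 4: The attack.* Divide the initial RWs into $R$ groups of size $\lfloor N/R\rfloor$. Descendants belong to the group of their parent. The fewer than $R$ remaining RWs send the same first message as all others, and their descendants are deleted after round $1$.

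The adversary maintains the invariant that every surviving group has followed the record $h$. The empirical message distribution in round $r$ is then $h_{r-1}/|h_{r-1}|$, however many groups survive. Given the past, the substitutes of Step 1 and the actual private coins therefore form independent inputs with the laws of Step 3.

The adversary converts these inputs as in Step 3, separately for each group. Whenever the converted input of an RW differs from its actual input, the adversary replaces the actual outcome of that RW by the outcome under the converted input. This takes at most four edits and maintains the invariant.

By Step 1 and (14), the expected number of all these edits over the entire attack is

$$O\Big(R+RT\sqrt N\big(Q+\sqrt{Q\log N}\big)\Big)=O(R+cR^2N).$$

This is at most $\varepsilon N/20$ for small $c$ and large $N$. The adversary gives up if it would need more than $\varepsilon N/2$ of them. By Markov's inequality, this has probability at most $1/10$.

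If $|h_t|\notin I$, the adversary keeps all groups. After round $t$ the population is $R|h_t|\notin[N/\Lambda,\Lambda N]$.

Otherwise $t=T$, and $|h_r|\in I$ for all $r$. The adversary then also deletes one whole group after each of the rounds $w,2w,\dots,Rw$. Each deletion costs at most $\Lambda N/R\le\varepsilon N/2$ edits, and any $w$ consecutive rounds contain at most one deletion. So the budget is respected, and no RW is left after round $T$. ∎
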